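# All Root-n Limit Laws of Topological Voting with Squared Euclidean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Topological voting selects, among $n$ masks, the one with the smallest total distance to the others. For the squared distance, Nguyen and Le showed that the winner obeys the same central limit theorem as the average when the masks are scalars with a positive continuous density near their mean. We treat i.i.d. masks in any fixed dimension, with the same distance, assuming only a finite invertible covariance matrix. We give a necessary and sufficient condition for the winner, centered at the mean and multiplied by $\sqrt n$, to converge in distribution. For each covariance matrix we find all such limit laws and their exact domains of attraction, and we identify the Gaussian ones. Under additional regularity assumptions, we also obtain limit laws for masks on a manifold and for hybrid and local voting.

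## 1. Introduction

Several segmentations of one image can be merged by averaging them, but the average need not resemble any plausible mask. The topological voting method of Nguyen and Le [1] avoids this by electing the most central of the given masks, known in statistics as the medoid.

The theoretical guarantee for this method is Proposition 1 of [1]. It concerns the squared distance and i.i.d. scalar masks with finite variance and a positive, continuous, bounded density near their mean $\theta$. It states that the winner $Y_n$ is the mask nearest to the average, that $Y_n\to\theta$ almost surely, and that $\sqrt n(Y_n-\theta)$ has the same normal limit as the normalized average. Higher dimensions and the local and hybrid versions are left open there.

Consistency of medoids is known in general metric spaces [2,3,4], but we know of no limit law for $Y_n$ in the literature beyond that of [1]. The closest classification result is that of Smirnov [5], who found all limit laws of the scalar median and their domains of attraction.

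In this paper we determine exactly when $\sqrt n(Y_n-\theta)$ converges in distribution, for the squared distance and any law $\mu$ on $\mathbb R^d$ with finite invertible covariance $C$. This happens if and only if the measures $t^{-2}\mu(\theta+t\,\cdot)$ have a nonzero, possibly infinite, limit $\nu$ as $t\downarrow0$. The limit law is that of the point nearest to a Gaussian vector in a Poisson set of intensity $\nu$, and for given $C$ it determines $\nu$. In particular, the central limit theorem of [1] holds if and only if
$$t^{-2}\mu(\theta+tU)\longrightarrow\infty\quad(t\downarrow0)\qquad\text{for every nonempty open }U\subset\mathbb R^d. \tag{1}$$

Some of our tools have well-known precedents. Convexity is used to derive nonstandard limit laws in [6]. Poisson limits near a fixed point and near a sample quantile appear in [7,8]. Our Lemma 3 is modeled on lattice and inversion arguments for substitutable goods in economics [9,10]. The main new step is the uniqueness result, Lemma 4, which makes our conditions necessary.

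Section 2 describes the voting methods and the limit objects. Section 3 states and proves the classification. Section 4 treats structured masks and the hybrid and local versions, and Section 5 concludes.

## 2. The Voting Methods and Their Limit Objects

### 2.1. Masks and Arithmetical Voting

The masks $S_1,S_2,\dots$ are i.i.d. with law $\mu$ on $\mathbb R^d$, mean $\theta$ and finite invertible covariance $C$. For nonconstant masks, invertibility can always be arranged by passing to the affine hull of the support. Arithmetical voting returns $\Sigma_n=n^{-1}\sum_{i\le n}S_i$.

Throughout, $Z\sim\mathcal N(0,C)$ is independent of everything else. Its density is $\phi=c_0e^{-I}$, where $I(z)=\frac12\langle z,C^{-1}z\rangle$. Balls $B(x,r)$ are open, and empty if $r\le0$. The sign $\Rightarrow$ denotes convergence in distribution.

### 2.2. Topological Voting: Simplest, Hybrid and Local Versions

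Since
$$\sum_j|S_i-S_j|^2=n|S_i-\Sigma_n|^2+\sum_j|S_j-\Sigma_n|^2,$$
ranking the masks by total squared distance is the same as ranking them by distance to $\Sigma_n$. Let $M_{n,k}(x)$ be the average of the $k$ masks nearest to $x$, with ties broken by i.i.d. uniform labels attached to the masks.

Hybrid voting with $k$ masks admitted to the second round returns $Y_{n,k}=M_{n,k}(\Sigma_n)$. The simplest version returns $Y_n=Y_{n,1}$. Local voting applies the simplest version to a window around each pixel and keeps the winner's value at that pixel.

### 2.3. Profiles and Poisson Sets

A *profile* is a Borel measure $\nu$ on $\mathbb R^d$ for which there is a closed set $K$ such that $\nu\{x\}=\infty$ for $x\in K$ and $\nu$ is finite on compact subsets of $K^c$. When $\nu(K^c)=0$, we write $\nu=\infty_K$.

We write $\nu_j\to\nu$ if $\nu_j(U)\to\infty$ for every open $U$ meeting $K$, and $\nu_j\to\nu$ vaguely on $K^c$. Equivalently,
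$$\liminf\nu_j(U)\ge\nu(U)\ \text{ for open }U,\qquad\limsup\nu_j(A)\le\nu(A)\ \text{ for compact }A. \tag{2}$$
Every sequence of profiles has a convergent subsequence. Indeed, first make the masses of all rational balls converge in $[0,\infty]$. Then let $K^c$ be the union of the balls with a finite limit, and extract a vague limit there.

For $t>0$, put
$$T_t\nu(A)=t^{-2}\nu(tA),\qquad\mu_t(A)=t^{-2}\mu(\theta+tA).$$
The map $(t,\nu)\mapsto T_t\nu$ is continuous, and $T_s\mu_t=\mu_{st}$. We call $\nu$ *homogeneous* if $T_t\nu=\nu$ for all $t$. In that case $K$ is empty or a closed cone, and outside $K$ we have, in polar coordinates,
$$\nu=2r\,dr\,\sigma(du), \tag{3}$$
where $\sigma$ is a Radon measure on the unit sphere minus $K$.

Let $\Xi_\nu$ be the union of $K$ and the points of a Poisson process of intensity $\nu|_{K^c}$. This is a random closed set, and it misses a Borel set $A$ with probability $e^{-\nu(A)}$. For a nonempty closed set $\Xi$, let $\pi(z,\Xi)$ be a point of $\Xi$ nearest to $z$. It is unique for almost every $z$. Define
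$$Q_\nu(A)=\mathbb P\big(\Xi_\nu\ne\emptyset,\ \pi(Z,\Xi_\nu)\in A\big).$$
This is a probability measure when $\nu$ has infinite mass, and hence when $\nu$ is nonzero and homogeneous. Also $\operatorname{supp}Q_\nu=\operatorname{supp}\nu$, because any ball of positive $\nu$-measure contains both $Z$ and a point of $\Xi_\nu$ with positive probability.

## 3. When Does Topological Voting Have a Limit Law?

The following result needs no assumption beyond those of Section 2.1.

**Proposition 1.** *The following statements hold.*

1. *The sequence $\sqrt n(Y_n-\theta)$ is tight if and only if $\liminf_{t\downarrow0}t^{-2}\mu(B(\theta,t))>0$.*
2. *It converges in distribution if and only if $\mu_t$ converges to a nonzero profile $\nu$ as $t\downarrow0$. Then $\nu$ is homogeneous and the limit law is $Q_\nu$.*
3. *For given $\theta$ and $C$, the map $\nu\mapsto Q_\nu$ is a bijection from the nonzero homogeneous profiles onto the possible limit laws.*
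4. *The limit $Q_\nu$ is Gaussian, possibly degenerate, in exactly two cases. Here $E$ is a linear subspace and $\Pi$ is the orthogonal projection onto $E$.*
   - *If $\nu=\infty_E$, the limit is $\mathcal N(0,\Pi C\Pi)$.*
   - *If $\dim E=2$ and $\nu$ is $c$ times area measure on $E$, with $0<c<\infty$, the limit is $\mathcal N(0,\Pi C\Pi+\Pi/(2\pi c))$.*
5. *We have $\sqrt n(Y_n-\theta)\Rightarrow\mathcal N(0,C)$ if and only if (1) holds.*

The proof, in Section 3.4, rests on four lemmas.

### 3.1. Replacing the Average by an Independent Gaussian Vector

**Lemma 1.** *Let $k=k_n=o(n)$, $a_n>0$ and $b_n\in\mathbb R^d$. If either of the sequences*
$$\frac{Y_{n,k}-b_n}{a_n},\qquad\frac{M_{n,k}(\theta+Z/\sqrt n)-b_n}{a_n}$$
*converges in distribution, then the other converges to the same limit.*

**Proof.** Put $Z_n=\sqrt n(\Sigma_n-\theta)$ and $g_n(z)=(M_{n,k}(\theta+z/\sqrt n)-b_n)/a_n$. The two sequences are $g_n(Z_n)$ and $g_n(Z)$. The point $M_{n,k}(x)$ is a subgradient at $x$ of the convex function
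$$x\mapsto\max_{|J|=k}\frac1k\sum_{i\in J}\Big(\langle x,S_i\rangle-\tfrac12|S_i|^2\Big).$$
Hence $g_n(z)\in\partial\Phi_n(z)$ for a random convex function $\Phi_n$ with $\Phi_n(0)=0$.

(i) *Asymptotic independence.* Fix $z_1,\dots,z_l$. For each $j$, order the space of labelled masks by distance to $\theta+z_j/\sqrt n$ and then by label, and take an initial segment of probability $\sqrt{k/n}$. Since $\sqrt{nk}/k\to\infty$, this segment contains at least $k$ masks with probability tending to one. Let $A_n$ be the union of the $l$ segments. Its probability $p_n$ tends to zero.

Let $\mathcal F_n$ record which labelled masks fall in $A_n$, and their values. With probability tending to one, $(g_n(z_j))_{j\le l}$ equals an $\mathcal F_n$-measurable vector.

Replace each mask in $A_n$ by a fresh draw conditioned to lie outside $A_n$. The result is an i.i.d. sample independent of $\mathcal F_n$. Next replace each term, independently with probability $p_n$, by a fresh draw conditioned to lie in $A_n$. We obtain a sample $(S_i')$ from $\mu$ that is independent of $\mathcal F_n$. The pairs $(S_i,S_i')$ are i.i.d., and $\mathbb P(S_1\ne S_1')\le2p_n$. If $Z_n'$ is the analogue of $Z_n$ for this sample, then
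$$\mathbb E|Z_n-Z_n'|^2=\mathbb E|S_1-S_1'|^2\le2\,\mathbb E\big[|S_1|^2+|S_1'|^2;\ S_1\ne S_1'\big]\longrightarrow0.$$

(ii) *Tightness at a fixed $z$.* Let $W_n$ be $Z_n$ or $Z$, chosen so that $g_n(W_n)$ converges. When $g_n(z)\neq0$, put $v_n=g_n(z)/|g_n(z)|$. If $|W_n-z-v_n|\le\frac12$, monotonicity of subgradients gives
$$\tfrac32|g_n(W_n)|\ge\langle g_n(W_n),W_n-z\rangle\ge\langle g_n(z),W_n-z\rangle\ge\tfrac12|g_n(z)|.$$
By (i) and the central limit theorem, there is thus $c>0$ such that, for every $L>0$,
$$\mathbb P(|g_n(W_n)|\ge L/3)\ge c\,\mathbb P(|g_n(z)|\ge L)-o(1).$$
So $g_n(z)$ is tight.

(iii) *The limit.* We have $\langle g_n(0),z\rangle\le\Phi_n(z)\le\langle g_n(z),z\rangle$, and the maximum of $\Phi_n$ on a cube is attained at a vertex. Hence the supremum of $|\Phi_n|$ on each cube is tight, and by convexity so is its Lipschitz constant. Every subsequence therefore has a further subsequence along which
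$$\big(\Phi_n,(g_n(z))_{z\in\mathbb Q^d},Z_n\big)\Rightarrow\big(\Phi,(g_z)_{z\in\mathbb Q^d},Z_\infty\big),$$
with the locally uniform topology in the first coordinate.

By (i), $Z_\infty\sim\mathcal N(0,C)$ is independent of $(g_z)$. Since $g_z\in\partial\Phi(z)$, we have $\Phi(x)=\lim_N N^{-1}\sum_{i<N}\langle g_{ix/N},x\rangle$ for rational $x$. Thus $Z_\infty$ is independent of $\Phi$, and $\Phi$ is almost surely differentiable at $Z_\infty$.

If finite convex functions converge to a function differentiable at $x$, then their subgradients at points $x_n\to x$ converge to its gradient [11, Theorem 24.5]. By Skorokhod's representation, both $g_n(Z_n)$ and $g_n(Z)$ converge in distribution to $\nabla\Phi(Z_\infty)$ along the chosen subsequence. The lemma follows. □

### 3.2. Continuity and a Lattice Property

**Lemma 2.** *If $\nu_j\to\nu$, then $Q_{\nu_j}\to Q_\nu$ vaguely. If $\mu_{1/\sqrt n}\to\nu$ along a subsequence, then the law of $\sqrt n\,(M_{n,1}(\theta+Z/\sqrt n)-\theta)$ tends vaguely to $Q_\nu$ along it.*

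**Proof.** We use the following criterion [12, Chapter 1]. Random closed sets $\Xi_j$ converge in distribution to $\Xi$ in the Fell topology if $\mathbb P(\Xi_j\cap A=\emptyset)\to\mathbb P(\Xi\cap A=\emptyset)$ for every compact $A$ that $\Xi$ misses with the same probability as its interior.

The sets $\Xi_{\nu_j}$ and $\{\sqrt n(S_i-\theta):i\le n\}$ miss $A$ with probabilities $e^{-\nu_j(A)}$ and $(1-\mu_{1/\sqrt n}(A)/n)^n$. By (2), they converge in distribution to $\Xi_\nu$.

Let $g$ be continuous with compact support. The map $(z,\Xi)\mapsto g(\pi(z,\Xi))$, taken to be zero for empty $\Xi$, is continuous wherever $\Xi$ is empty or the nearest point is unique. The continuous mapping theorem finishes the proof. □

**Lemma 3.** *If $Q_\nu=Q_{\nu'}=Q$ is a probability measure, then the maximum $\nu\vee\nu'$ and the minimum $\nu\wedge\nu'$ are profiles, and $Q_{\nu\vee\nu'}=Q_{\nu\wedge\nu'}=Q$.*

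**Proof.** Let $K,K'$ be the closed sets attached to $\nu,\nu'$. Split $(K\cup K')^c$ into Borel sets $O^+$ and $O^-$ on which $\nu\ge\nu'$ and $\nu\le\nu'$, respectively. Put $A=O^+\cup(K\setminus K')$. Then
$$\nu\vee\nu'=\nu|_A+\nu'|_{A^c},\qquad\nu\wedge\nu'=\nu'|_A+\nu|_{A^c}.$$
These are profiles, with closed sets $K\cup K'$ and $K\cap K'$.

By superposing independent Poisson processes, construct versions $\Xi,\Xi'$ of $\Xi_\nu,\Xi_{\nu'}$ with $\Xi\supset\Xi'$ on $A$ and $\Xi\subset\Xi'$ on $A^c$, independently on these two regions. Their union and intersection are versions of $\Xi_{\nu\vee\nu'}$ and $\Xi_{\nu\wedge\nu'}$.

Let $Y=\pi(Z,\Xi)$ and $Y'=\pi(Z,\Xi')$. If $Y'\in A$ and $Y\notin A$, both points belong to both sets, which contradicts the almost sure uniqueness of nearest points. Since $\mathbb P(Y\in A)=\mathbb P(Y'\in A)$, the two points are almost surely both in $A$ or both in $A^c$.

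In the first case, $Y$ is the nearest point of the union and $Y'$ that of the intersection. In the second case, the roles are exchanged. Each of the two nearest points therefore has law $Q|_A+Q|_{A^c}=Q$. □

### 3.3. Uniqueness for Ordered Homogeneous Profiles

For a homogeneous profile $\nu$, put
$$D(z,y)=B(z,|z-y|),\qquad F(z,y)=I(z)+\nu(D(z,y)).$$
The function $F$ is lower semicontinuous, and $F(tz,ty)=t^2F(z,y)$. By (3), $\nu$ has no atoms outside $K$. The Mecke formula [13, Theorem 4.1] then gives, on $K^c$,
$$Q_\nu(dy)=w(y)\,\nu(dy),\qquad w(y)=c_0\int e^{-F(z,y)}dz. \tag{4}$$
We will also use an elementary bound. If $G\ge\max(I,a)$ on a set, then the integral of $e^{-t^2G}$ over that set is $O(e^{-at^2})$ as $t\to\infty$.

**Lemma 4.** *Let $\nu_1\le\nu_2$ be nonzero homogeneous profiles with $Q_{\nu_1}=Q_{\nu_2}=Q$. Then $\nu_1=\nu_2$.*

**Proof.** Write $K_i,\sigma_i,F_i,w_i$ for the objects attached to $\nu_i$, and suppose $\nu_1\ne\nu_2$. We will obtain two incompatible estimates for the tail of $Q$ along a ray.

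On $K_1^c$, the difference $\nu_2-\nu_1$ is a nonzero measure whose support is invariant under dilations. If that support were $\{0\}$, we would have $K_1=\emptyset$ and $K_2=\{0\}$, so that $Q_{\nu_2}\{0\}>0=Q_{\nu_1}\{0\}$. Hence it contains a ray $R=\{ru:r>0\}$, with $|u|=1$ and $u\notin K_1$. Consequently,
$$\nu_2(V)>\nu_1(V)\quad\text{if $V$ is open, meets $R$, and }\nu_1(V)<\infty. \tag{5}$$
Moreover, $u\in\operatorname{supp}\nu_2=\operatorname{supp}Q=\operatorname{supp}\nu_1$. Put
$$m=\min_zF_1(z,u),\qquad P=\{\zeta:\langle\zeta,u\rangle=1\},\qquad J(\zeta)=F_1(\zeta,u)\quad(\zeta\in P).$$

(i) *The exponential rate.* Let $z_0$ minimize $F_1(\cdot,u)$. Move it slightly toward $u$ to obtain $z_1$, taking $z_1=u$ if $z_0=u$. The closed ball with center $z_1$ and radius $|z_1-u|$ lies in $D(z_0,u)\cup\{u\}$. It therefore misses $K_1$ and has $\nu_1$-measure at most $\nu_1(D(z_0,u))$. By outer regularity, for each $\eta>0$ we can choose $z_1$ so that
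$$F_1<m+\eta\quad\text{on a neighborhood of }(z_1,u). \tag{6}$$
By (4) and (6), for every small $\varepsilon>0$ and as $t\to\infty$,
$$Q(tB(u,\varepsilon))=c_0t^{d+2}\int_{B(u,\varepsilon)}\int e^{-t^2F_1(z,y)}\,dz\,\nu_1(dy)\ge e^{-(m+o(1))t^2}.$$
On the other hand, if $\pi(Z,\Xi_{\nu_2})\in tB(u,\varepsilon)$, then $\Xi_{\nu_2}$ misses $B(Z,|Z-tu|-t\varepsilon)$. Thus
$$Q(tB(u,\varepsilon))\le c_0t^d\int e^{-t^2G_\varepsilon(z)}dz,\qquad G_\varepsilon(z)=I(z)+\nu_2(B(z,|z-u|-\varepsilon)).$$
It follows that the compact sets $\{G_\varepsilon\le m\}$ are nonempty. As $\varepsilon\downarrow0$, they decrease to $\{F_2(\cdot,u)\le m\}$, which is therefore nonempty.

At any point $z$ of this last set, $F_1(z,u)=F_2(z,u)=m$. By (5), $D(z,u)$ misses $R$, which forces $\langle z,u\rangle=1$. We have shown that
$$\emptyset\ne\{F_2(\cdot,u)\le m\}\subset P,\qquad\min_PJ=m>0. \tag{7}$$
Define
$$N(t)=c_0t^{d-1}\int_Pe^{-t^2J(\zeta)}d\zeta,$$
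where $d\zeta$ is a unit point mass if $d=1$. Apply (6) with $z_0\in P$, so that $z_1\in P$. This shows that $N(t)=e^{-(m+o(1))t^2}$. Hence, for every $\eta>0$, the bounded set $\{J\le m+\eta\}$ contributes a fraction $1-o(1)$ of $N(t)$.

(ii) *The ray has positive mass.* Let $s_1=\sigma_1\{u\}$. For $\zeta\in P$, put
$$g_\zeta(x)=|x-u|^2-2\langle x-u,\zeta-u\rangle,$$
so that $D(\zeta,(1+h)u)=\{g_\zeta<h^2\}$. For $|h|<\delta<1$, let $\lambda=1-h^2/\delta^2$ and $\zeta_h=u+\lambda(\zeta-u)$. Since $g_{\zeta_h}(x)=\lambda g_\zeta(x)+h^2|x-u|^2/\delta^2$,
$$D(\zeta_h,(1+h)u)\setminus D(\zeta,u)\subset B(u,\delta)\cap\{0\le g_\zeta<h^2/\lambda\}.$$
On each ray from the origin, $g_\zeta$ is a monic quadratic in the radius. So the set on the right meets each ray in length at most $2|h|/\sqrt\lambda$. By (3), its $\nu_1$-measure is at most $4(1+\delta)|h|/\sqrt\lambda$ times the $\sigma_1$-measure of the directions meeting $B(u,\delta)$. The latter measure decreases to $s_1$ as $\delta\downarrow0$.

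Also $I(\zeta_h)=I(\zeta)+O(h^2)$ for fixed $\delta$. Given $s>s_1$, we can therefore fix $\delta$ so that
$$F_1(\zeta_h,(1+h)u)\le J(\zeta)+4s|h| \tag{8}$$
for all small $|h|$, uniformly for $\zeta$ in bounded subsets of $P$. By homogeneity, the left side is at least $m(1+h)^2$. Taking $J(\zeta)=m$, then $h\downarrow0$ and $s\downarrow s_1$, gives
$$s_1\ge m/2>0.$$

By (4), the restriction of $Q$ to $R$ has density $q(t)=2s_1t\,w_1(tu)$ with respect to $dt$. If $u\in K_2$, put $s_2=\infty$. Otherwise put $s_2=\sigma_2\{u\}$, so that also $q(t)=2s_2t\,w_2(tu)$ almost everywhere. Now (5) applies to $D(z,tu)$ for almost all $z$ near $tu$, so $w_2(tu)<w_1(tu)$. In both cases, $s_2>s_1$.

(iii) *A lower bound for $q$.* For $m/2\le s<\infty$, define
$$\kappa(s)=2s\int_{\mathbb R}e^{2mx-4s|x|}dx=\frac{4s^2}{4s^2-m^2},$$
with $\kappa(m/2)=\infty$, and set $\kappa(\infty)=1$. This function is strictly decreasing on $[m/2,\infty]$. Whenever $s_i<\infty$, we have almost everywhere
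$$q(t)=2s_ic_0t^{d+1}\int e^{-t^2F_i(z,u)}dz. \tag{9}$$
On $\{\langle z,u\rangle>0\}$, use the coordinates $z=\zeta/(1+h)$, with $\zeta\in P$ and $h=x/t^2>-1$. Then
$$dz=\frac{d\zeta\,dx}{t^2(1+h)^{d+1}},\qquad F_i(z,u)=\frac{F_i(\zeta,(1+h)u)}{(1+h)^2}.$$

Take $i=1$ and restrict the integral to $|x|\le L$. Substitute $\zeta_h$ for $\zeta$, with Jacobian $\lambda^{d-1}\to1$, and keep only those $\zeta$ with $J(\zeta)\le m+\eta$. By (8), uniformly on this region,
$$t^2F_1(z,u)\le t^2J(\zeta)-2mx+4s|x|+2\eta L+o(1).$$
Let $t\to\infty$, and then let $\eta\downarrow0$, $s\downarrow s_1$ and $L\uparrow\infty$, in this order. We obtain
$$\liminf_{t\to\infty}q(t)/N(t)\ge\kappa(s_1). \tag{10}$$

(iv) *An upper bound for $q$.* We claim that, as $t\to\infty$ outside a null set,
$$\limsup q(t)/N(t)\le\kappa(s_2). \tag{11}$$
If $s_2=\infty$, then $R\subset\Xi_{\nu_2}$, and a nearest point lying on $R$ must equal $\langle Z,u\rangle u$. Writing $Z=t\zeta$ gives, almost everywhere,
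$$q(t)=c_0t^{d-1}\int_Pe^{-t^2F_2(\zeta,u)}d\zeta\le N(t).$$

Suppose now that $s_2<\infty$. For $|h|<1$, the ball $D(\zeta,(1+h)u)$ contains the disjoint sets $D(\zeta,u)$ and $\{ru:|r-1|<|h|\}$. Hence
$$F_2(\zeta,(1+h)u)\ge J(\zeta)+4s_2|h|. \tag{12}$$
Fix $\eta>0$, and then $\varepsilon\in(0,\frac12)$ with $(m+\eta)/(1+\varepsilon)^2>m$. Consider the region $\{|h|<\varepsilon,\ J(\zeta)\le m+\eta\}$. By (7), (12) and the compactness of the sublevel sets of $F_2(\cdot,u)$, the infimum of $F_2(\cdot,u)$ outside this region exceeds $m$. The outside therefore contributes $o(N(t))$ to (9).

Inside the region, (12) and $(1+h)^{-2}\ge1-2h$ give
$$t^2F_2(z,u)\ge t^2J(\zeta)-2mx+\big(4s_2(1-2\varepsilon)-2\eta\big)|x|.$$
Integrate, bound $(1+h)^{-d-1}$ by $(1-\varepsilon)^{-d-1}$, and let $\varepsilon$ and then $\eta$ tend to zero. Since $4s_2>2m$, this yields (11).

As $s_2>s_1$, the bounds (10) and (11) contradict each other. □

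### 3.4. Proof of Proposition 1

**1.** Let $\rho_n=\min_{i\le n}|S_i-\theta|$. The triangle inequality gives
$$\rho_n\le|Y_n-\theta|\le\rho_n+2|\Sigma_n-\theta|. \tag{13}$$
So $\sqrt n(Y_n-\theta)$ is tight exactly when $\sqrt n\rho_n$ is. If $\alpha$ is the lower limit in the statement, then
$$\limsup_n\mathbb P(\sqrt n\rho_n\ge L)=\limsup_n\big(1-\mu(B(\theta,L/\sqrt n))\big)^n=e^{-\alpha L^2}.$$
This tends to zero as $L\to\infty$ exactly when $\alpha>0$.

**2.** Suppose $\mu_t\to\nu\ne0$. Since $T_s\mu_t=\mu_{st}$, the profile $\nu$ is homogeneous, and so $Q_\nu$ is a probability measure. Lemmas 2 and 1 give $\sqrt n(Y_n-\theta)\Rightarrow Q_\nu$.

For the converse, we first show that, for any probability measure $Q$, the set
$$\mathcal S_Q=\{\nu:\ Q_{T_t\nu}=Q\text{ for all }t>0\}$$
has at most one element. Assume it is nonempty. It is sequentially compact by Lemma 2, and closed under $\vee$ and $\wedge$ by Lemma 3. Consider
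$$\Lambda(\nu)=\mathbb E\int_0^\infty e^{-r-\nu(B(Z,r))}dr.$$
This functional is continuous by (2), since open and closed balls with a given center have equal mass for all but countably many radii. It is also strictly decreasing. Indeed, if $\nu\le\nu'$ and $\nu\ne\nu'$, there is a point $y$ such that $\nu(B)<\nu'(B)$ for all sufficiently small balls $B$ containing $y$.

Let $\nu_1$ maximize and $\nu_2$ minimize $\Lambda$ on $\mathcal S_Q$. For any $\nu\in\mathcal S_Q$, strict monotonicity forces $\nu_1\wedge\nu=\nu_1$ and $\nu_2\vee\nu=\nu_2$. Thus $\nu_1$ and $\nu_2$ are the least and greatest elements of $\mathcal S_Q$. Each $T_t$ is an order automorphism of $\mathcal S_Q$, so both are homogeneous. Lemma 4 gives $\nu_1=\nu_2$, as claimed.

Now suppose $\sqrt n(Y_n-\theta)\Rightarrow Q$, and let $\mu_{t_j}\to\nu$ with $t_j\downarrow0$. For $s>0$ and $n_j=\lfloor(st_j)^{-2}\rfloor$, we have $\mu_{1/\sqrt{n_j}}\to T_s\nu$. Lemmas 1 and 2 give $Q_{T_s\nu}=Q$. So every limit point of $\mu_t$ lies in $\mathcal S_Q$. By compactness, $\mu_t$ converges to the only element of $\mathcal S_Q$, which is nonzero.

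**3.** Two nonzero homogeneous profiles with the same law $Q$ both belong to $\mathcal S_Q$, so they are equal. It remains to realize a given nonzero homogeneous $\nu$.

Let $\sigma^{(j)}$ be the restriction of $\sigma$ to the directions at distance at least $1/j$ from $K$, plus $j$ times a fixed finite measure whose support is the intersection of $K$ with the unit sphere. Choose $j(r)\to\infty$ as $r\downarrow0$, so slowly that $2r\,dr\,\sigma^{(j(r))}(du)$ has finite mass on $\{0<r<r_0\}$. If $K\ne\emptyset$, add an atom at the origin. The resulting measure $\mu^\circ$ satisfies $T_t\mu^\circ\to\nu$ as $t\downarrow0$.

Take $r_0$ and the atom small. Then $\mu^\circ$ can be completed to a probability measure with mean zero and covariance $C$ by adding finitely many atoms away from the origin, because the covariance required of the added part is close to $C$ and hence positive definite. These atoms do not affect the limit. Translating by $\theta$ gives the required $\mu$.

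**4.** If $\nu$ is carried by $E$, then $\pi(Z,\Xi_\nu)=\pi(\Pi Z,\Xi_\nu)$. For $\nu=\infty_E$, this point is $\Pi Z$. For a planar Poisson process of constant intensity $c$, its displacement from $\Pi Z$ is independent of $Z$ and has density $ce^{-c\pi|y|^2}$. This gives the two stated laws.

Conversely, suppose $Q_\nu$ is Gaussian. Its support is both an affine subspace and a closed cone, so it is a linear subspace $E$. If $E=\{0\}$, then $\nu=\infty_E$. Otherwise we work inside $E$, and so may assume that $E=\mathbb R^d$ and that $Q_\nu$ has a bounded, continuous, positive density $\psi$.

Suppose $K=\emptyset$. Spheres are $\nu$-null by (3), so the function $w$ in (4) is continuous and positive. Thus $\nu$ has the continuous positive density $\psi/w$, which must be homogeneous of degree $2-d$. Its behavior at the origin forces $d=2$ and a constant density.

Suppose $K\ne\emptyset$. The set $t^{-1}\Xi_\nu$ has the law of $\Xi_{t^2\nu}$, and $t^2\nu\to\infty_K$ as $t\downarrow0$. For continuous $g\ge0$ with compact support,
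$$\|\psi\|_\infty\int g\ \ge\ t^{-d}\int g(y/t)\,Q_\nu(dy)=\int\phi(tz)\,\mathbb E\,g(\pi(z,\Xi_{t^2\nu}))\,dz.$$
By Fatou's lemma and the proof of Lemma 2, the lower limit of the right side is at least $c_0\int g(\pi(z,K))\,dz$. Hence preimages of Lebesgue null sets under $\pi(\cdot,K)$ are null.

For $z\notin K$, the point $\pi(z,K)$ lies on the boundary of a ball disjoint from $K$, so it is not a density point of $K$. Such points of $K$ form a null set. The open set $K^c$ is therefore null, hence empty, and $\nu=\infty_E$.

**5.** Condition (1) says that $\mu_t\to\infty_{\mathbb R^d}$, and $Q_{\infty_{\mathbb R^d}}=\mathcal N(0,C)$. Apply statements 2 and 3. □

### 3.5. One, Two and Higher Dimension Cases

Inequality (13) shows that $Y_n\to\theta$ almost surely exactly when $\theta\in\operatorname{supp}\mu$, in agreement with [2,3]. Now suppose that $\mu$ has a positive continuous density $f$ near $\theta$, which is the hypothesis of [1].

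- For $d=1$, condition (1) holds, and we recover Proposition 1 of [1].
- For $d=2$, the limit is $\mathcal N(0,C+\mathrm{Id}/(2\pi f(\theta)))$. For isotropic Gaussian masks, this is exactly twice the asymptotic covariance of arithmetical voting.
- For $d\ge3$, the sequence $\sqrt n(Y_n-\theta)$ is not tight.

More generally, let $f(x)\sim c|x-\theta|^\beta$ near $\theta$, with $c>0$ and $\beta>-d$. The limit is $\mathcal N(0,C)$ exactly when $\beta<2-d$. At $\beta=2-d$ there is a different limit, which is Gaussian only for $d=2$. Finally, a planar density proportional to $2+\sin\log|x-\theta|$ near $\theta$ gives a tight sequence that does not converge in distribution.

## 4. Structured Masks, Hybrid Voting and Local Voting

Lemma 1 allows any centering and scale. Under smoothness assumptions, it reduces the other versions of the method to nearest-neighbor computations at a deterministic point.

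### 4.1. Masks on a Manifold

The two-dimensional simulations of [1] use masks that lie on a curve. To cover such masks, we make three assumptions.

- The support of $\mu$ has a unique point $p$ nearest to $\theta$.
- Near $p$, the law $\mu$ has a density $f$ with respect to volume on an embedded $C^2$ manifold without boundary, of dimension $\ell\ge1$. The function $f$ is continuous and positive at $p$.
- The Hessian $H$ at $p$ of the restriction of $\frac12|\cdot-\theta|^2$ to the manifold is positive definite.

Let $E$ be the tangent space at $p$, and $\Pi$ the orthogonal projection onto it. In a Poisson process of intensity $f(p)$ on $E$, independent of $Z$, let $\xi_k$ be the average of the $k$ points with the smallest values of $\langle Hv,v\rangle$.

**Proposition 2.** *Under these assumptions, for fixed $k$:*

1. *If $\ell=1$, then $\sqrt n(Y_{n,k}-p)\Rightarrow H^{-1}\Pi Z$.*
2. *If $\ell=2$, then $\sqrt n(Y_{n,k}-p)\Rightarrow H^{-1}\Pi Z+\xi_k$.*
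3. *If $\ell\ge3$, then $n^{1/\ell}(Y_{n,k}-p)\Rightarrow\xi_k$.*

**Proof.** Parametrize the manifold by $\gamma(v)=p+v+O(|v|^2)$, for small $v\in E$. Fix $z$, and put $x_n=\theta+z/\sqrt n$ and $h_n(v)=\frac12|\gamma(v)-x_n|^2$. By the implicit function theorem, $h_n$ has a critical point $v_n=n^{-1/2}(H^{-1}\Pi z+o(1))$. As $n\to\infty$ and $v\to0$,
$$h_n(v)-h_n(v_n)=\big(\tfrac12+o(1)\big)\langle H(v-v_n),v-v_n\rangle. \tag{14}$$
Since $p$ is unique, the $k$ masks nearest to $x_n$ tend to $p$ in probability.

Write the masks near $p$ as $\gamma(V_i)$. The points $n^{1/\ell}(V_i-v_n)$ form a binomial process whose intensity tends to $f(p)$ uniformly on bounded sets, so they converge to the Poisson process above. Its values of $\langle Hv,v\rangle$ are almost surely distinct. By (14), the $k$ selected points are tight on this scale and converge to the $k$ minimizers. Thus
$$M_{n,k}(x_n)=p+v_n+n^{-1/\ell}\xi_{k,n}+o_{\mathbb P}(n^{-1/2}+n^{-1/\ell}),\qquad\xi_{k,n}\Rightarrow\xi_k.$$
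Integrate over $z$ with density $\phi$, and apply Lemma 1. □

The term $H^{-1}\Pi Z$ is the known limit for the projection of a sample mean onto a manifold [14]. The term $\xi_k$ comes from having to choose among the observed masks.

For the example $S_i=(x_i,x_i^2)$ of [1], with $x_i$ uniform on $(0,1)$, we get $p=(a,a^2)$, where $12a^3+2a-3=0$. The winner is asymptotically normal around $p\approx(0.542,0.294)$. This point is at distance about $0.061$ from the true mask $(\frac12,\frac14)$, compared with $\frac1{12}\approx0.083$ for the limit of arithmetical voting.

### 4.2. Hybrid Voting with a Growing Second Round

Assume that $\mu$ has a Lipschitz density $f$ near $\theta$, with $f(\theta)>0$. Let $k\to\infty$ with $k/n\to0$. (A related estimator, which keeps a fixed proportion of the observations nearest to the median, is studied in [15].) Define $r_n$ by $\mu(B(\theta,r_n))=k/n$. Let $b_n$ be the mean of $\mu$ conditioned on this ball, and put $\tau_n=r_n/\sqrt{(d+2)k}$.

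**Proposition 3.** *Under these assumptions:*

1. *If $d=1$, then $\sqrt n(Y_{n,k}-b_n)\Rightarrow\mathcal N(0,C)$.*
2. *If $d=2$, then $\sqrt n(Y_{n,k}-b_n)\Rightarrow\mathcal N(0,C+\mathrm{Id}/(4\pi f(\theta)))$.*
3. *If $d\ge3$, then $(Y_{n,k}-b_n)/\tau_n\Rightarrow\mathcal N(0,\mathrm{Id})$.*

**Proof.** Fix $z$ and put $x_n=\theta+z/\sqrt n$. Let $R(x)$ be the distance from $x$ to its $(k+1)$-th nearest mask, and write $R_n=R(x_n)$. Concentration of uniform order statistics gives
$$\mu(B(x,R(x)))=(k/n)\big(1+O_{\mathbb P}(k^{-1/2})\big)\qquad\text{for }x=\theta\text{ and }x=x_n.$$
Hence $R_n/r_n\to1$ in probability. The derivative of $r\mapsto\mu(B(\theta,r))$ has order $r^{d-1}$, and $R(\cdot)$ is 1-Lipschitz, so also $R_n-r_n=O_{\mathbb P}(\tau_n+n^{-1/2})$.

Given $R_n$, the $k$ nearer masks, in random order, are i.i.d. from $\mu$ conditioned on $B(x_n,R_n)$. Their covariance is $R_n^2(\mathrm{Id}/(d+2)+o_{\mathbb P}(1))$, and their mean is $x_n+R_n\chi(x_n,R_n)$, where
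$$\chi(x,r)=\frac{\int_{B(0,1)}v\,f(x+rv)\,dv}{\int_{B(0,1)}f(x+rv)\,dv}.$$
The function $\chi$ is Lipschitz near $(\theta,0)$ and vanishes at $r=0$. Since $b_n=\theta+r_n\chi(\theta,r_n)$, this mean equals $b_n+z/\sqrt n+O_{\mathbb P}(r_n(\tau_n+n^{-1/2}))$. The Lindeberg theorem, applied conditionally, now gives
$$M_{n,k}(x_n)=b_n+z/\sqrt n+\tau_nW_n+o_{\mathbb P}(\tau_n+n^{-1/2}),\qquad W_n\Rightarrow\mathcal N(0,\mathrm{Id}).$$
Finally, $n\tau_n^2$ tends to $0$, to $1/(4\pi f(\theta))$ or to $\infty$, according as $d=1$, $d=2$ or $d\ge3$. Integrate over $z$ and apply Lemma 1. □

If $f$ is also differentiable at $\theta$, expanding $\chi$ gives the mean shift formula [16]
$$b_n-\theta=r_n^2\Big(\frac{\nabla f(\theta)}{(d+2)f(\theta)}+o(1)\Big).$$
For $d\ge3$ and $\nabla f(\theta)\ne0$, the error $|Y_{n,k}-\theta|$ therefore has exact order $(k/n)^{2/d}+(k/n)^{1/d}k^{-1/2}$ in probability. Among sequences $k=o(n)$, the best order is $n^{-2/(d+2)}$, attained for $k\asymp n^{2/(d+2)}$. This improves on the order $n^{-1/d}$ of the simplest version.

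### 4.3. Local Voting

The local vote at a pixel is one coordinate of the winner among the masks restricted to a window. Our results therefore apply to that winner, with $\mu$ the law of the window. For example, take an interior window of radius $s\ge1$ whose $(2s+1)^2$ pixel values have a positive continuous joint density near their mean. By Proposition 2, with $p=\theta$ and $H=\mathrm{Id}$, the vote deviates from the mean pixel value by exact order $n^{-1/(2s+1)^2}$. Its limit law is that of one coordinate of $\xi_1$.

## 5. Conclusions and Future Work

For the squared Euclidean distance and i.i.d. masks with finite invertible covariance, we have replaced the scalar sufficient condition of [1] by a necessary and sufficient condition in every fixed dimension, and we have found all limit laws of $\sqrt n(Y_n-\theta)$. Under regularity assumptions, we have also obtained limit laws for structured masks and for hybrid and local voting.

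The classification covers the simplest version, with center $\theta$ and scale $\sqrt n$. Necessary and sufficient conditions for other normalizations, or for $k\ge2$, are not obtained here. Nor do our results cover the Jaccard distance used in the experiments of [1], or a dimension that grows with $n$.
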